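\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\EP}{\mathrm{EP}_{\neq}}
\newcommand{\exEP}{\mathord{\approx}\mathrm{EP}_{\neq}}
\newcommand{\PFO}{\mathrm{PFO}_{\neq}}
\newcommand{\EFO}{\mathrm{EFO}}
\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relc}{\mathbf{C}}
\newcommand{\relg}{\mathbf{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\two}{\mathsf{two}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\tile}{\mathsf{tile}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\share}{\mathsf{share}}
\newcommand{\sees}{\mathsf{sees}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\walk}{\mathsf{walk}}

\title{With Inequalities, Variable Minimisation in\\
Existential-Positive Logic Has No Computable Size Bound}
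\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berkholz and Chen showed that minimising the number of variables of an
existential-positive sentence increases its size at most exponentially.
We show that no guarantee of this kind survives when inequalities
$x\neq y$ are added to the logic, although equivalence of sentences stays
decidable. Over a single binary relation, consider the sentences of the
extended logic that can be expressed in it with three variables. No
computable function bounds the size of their three-variable rewritings.
This remains true if a rewriting may use any fixed number of variables
together with either universal quantifiers, or negated atoms and Datalog
recursion. (Rewritings in full first-order logic are not covered.)
Moreover, the least possible number of variables is uncomputable.

We complement this with an upper bound of $2^{n^{O(1)}}$ for one or two
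variables, and for any fixed number of variables when all arities are at
most one. So for every signature and every number of variables, the
blow-up is either at most singly exponential or has no computable bound.
All results are unconditional.
\end{abstract}

\section{Introduction}

{\bf Overview.}
A first-order sentence with a fixed number of variables can be evaluated
in time polynomial in the sizes of the sentence and the
database~\cite{Vardi}. One would therefore like to rewrite a query so that
it uses as few variables as possible, and to know how much longer it may
become. Berkholz and Chen~\cite{BC} studied this question for
existential-positive sentences, which are built from atoms by $\wedge$,
$\vee$ and $\exists$. They proved that if such a sentence of size $n$ has
an existential-positive equivalent with $k$ variables, then it has one of
size $2^n n^{O(1)}$. They also determined the signatures and values of $k$
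for which size $2^{n^{\Omega(1)}}$ is necessary.

We ask how far their upper bound extends. One of the most modest additions
to the language is the inequality $x\neq y$. It yields the
select-project-join-union queries in which a selection may require two
attributes to differ, or equivalently the unions of conjunctive queries
with inequalities. These queries still have small minimal models, and
their equivalence problem is still decidable. Nevertheless, we show that
the cost of minimising their variables exceeds every computable function.

{\bf Inequalities and their effect.}
Without inequalities, one can expand a query into a union of conjunctive
queries, delete the redundant disjuncts, and minimise the remaining ones
separately~\cite{BovaChen,BC}. With inequalities, the disjuncts interact.
Consider the sentence
\[
\exists x\exists y\exists z\bigl(P_1(x)\wedge P_2(y)\wedge P_3(z)\wedge
E(x,y)\wedge E(y,z)\wedge E(z,x)\bigr)
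\ \vee\ \bigvee_{i=1}^3\exists x\exists y\bigl(P_i(x)\wedge P_i(y)\wedge
x\neq y\bigr).
\]
Its first disjunct is not redundant, and needs three variables when taken
alone. But if the other disjuncts are false, then each $P_i$ has at most
one element, and the edges of the triangle can be tested one at a time.
So the whole sentence can be written with two variables. We determine when
this interaction can be controlled.

\subsection{Our contribution}

Write $\EP$ for existential-positive logic with inequalities. Fix a
signature and a number $k$, and consider the $\EP$-sentences that are
equivalent to a $k$-variable $\EP$-sentence. We prove the following
dichotomy, which is stated formally in Section~\ref{sec:class}.

\begin{itemize}
\item If $k\le 2$, or if all arities are at most one, then each such
sentence of size $n$ has a $k$-variable rewriting of size $2^{n^{O(1)}}$.
It is decidable whether a sentence has a $k$-variable rewriting.
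\item In all other cases, the size of the rewritings has no computable
bound, and their existence is undecidable. Both statements persist if the
rewriting may use any fixed number $\ell\ge k$ of variables, together with
either negated atoms or universal quantifiers.
\end{itemize}

The second item is our main result. It holds even if the rewriting only has
to be correct on finite structures. It also implies that the least number of
variables cannot be approximated within any function of the optimum. In
Section~\ref{sec:formats} we extend the size lower bound to bounded-variable
Datalog with inequalities and negated input atoms. We also show there that
our particular sentences do have short rewritings in full three-variable
logic.

The hard sentences have the form $\chi\vee\gamma$, where $\chi$ uses three
variables and $\gamma$ is a conjunctive query asking for a large pattern.
Take a structure in which both are false, and an element from which every
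edge of the pattern can be seen. This element must see two candidates for
some vertex of the pattern, since otherwise the edges would fit together as
in the example. Which vertex is doubled is a choice made by the structure,
and an inequality can read this choice. Thus the \emph{absence} of the
pattern forces elements to carry labels, and we use the labels to lay out a
tiling. Conversely, from a large tiling we build a structure that omits the
pattern, but in which this goes unnoticed for many rounds of a pebble game.

\subsection{Related work}

Bova and Chen~\cite{BovaChen} showed that variable minimisation is
decidable for existential-positive logic, and undecidable once universal
quantifiers are added. On this basis, Berkholz and Chen~\cite{BC} describe
existential-positive logic as a maximal fragment with computable
minimisation. Our result shows that computability is also lost without
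universal quantifiers. Recent algorithms minimise positive sentences
relative to a set of syntactic rules~\cite{ChenMengel}, and self-join-free
quantified conjunctive queries up to logical equivalence~\cite{CMT}.

Exponential gaps in succinctness between finite-variable fragments of full
first-order logic were proved by Grohe and Schweikardt~\cite{GS}, by
Vinall-Smeeth~\cite{VS}, who answered a question from~\cite{BC}, and by
Uezato and Nakamura~\cite{UN}. Gaps with no computable bound are known for
translating first-order sentences into universal ones over finite
graphs~\cite{ChenFlum}. In that setting the source logic is itself
undecidable. Our gap already occurs within a logic that has a decidable
equivalence problem.

The closest undecidability result that we know of is due to Barcel\'o,
Figueira, Gottlob and Pieris~\cite{BFGP}. They proved it undecidable whether
a conjunctive query is equivalent to an acyclic one on the databases that
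satisfy given equality-generating dependencies. The violation of such a
dependency is a conjunctive query with one inequality. In their problem,
however, the dependencies are a promise about the database, and the
rewriting need not express them. We have no such promise: every constraint
is part of the query, and must itself be rewritten with few variables.

We borrow several tools. The pebble game is that of Kolaitis and
Vardi~\cite{KV}. Closing the squares of a grid by a query with an
inequality is a known device, used for instance by Calvanese, De Giacomo and
Lenzerini~\cite{CGL}. Our two-variable upper bound treats uniquely
determined elements separately, in the manner of the kings of Gr\"adel,
Kolaitis and Vardi~\cite{GKV}.

\section{Preliminaries}

\subsection{Logic and structures}

Signatures are relational. They may be infinite and may contain symbols of
arity $0$. A signature is \emph{monadic} if all its arities are at most
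one. Structures $\rela,\relb,\dots$ have non-empty universes $A,B,\dots$,
and a \emph{fact} of $\rela$ is an expression $R(\bar a)$ with
$\bar a\in R^{\rela}$. An \emph{atom} has one of the forms $R(\bar x)$,
$x=y$, $\top$, $\bot$, and an \emph{inequality} has the form $x\neq y$.

The \emph{size} $\|\phi\|$ of a formula counts its occurrences of atoms,
inequalities, connectives and quantifiers. Its \emph{quantifier rank} is the
nesting depth of its quantifiers, and is at most its size. Its \emph{width}
is the largest number of free variables of a subformula. A sentence of width
$k$ can be written with $k$ variables by deleting vacuous quantifiers and
renaming, and we use this without comment.

\subsection{Fragments and compilations}

We use three classes of formulas.
\begin{itemize}
\item $\EP$ contains the formulas built from atoms and inequalities by
$\wedge$, $\vee$ and $\exists$.
\item $\EFO$, the existential formulas, additionally allows negated atoms.
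\item $\PFO$, the positive formulas with inequalities, extends $\EP$ by
$\forall$.
\end{itemize}
A superscript $k$ restricts a class to its sentences with at most $k$
variables, and the suffix $[\sigma]$ restricts it to sentences over
$\sigma$. Adapting the notation of~\cite{BC}, we write $\exEP^k[\sigma]$
for the set of sentences in $\EP[\sigma]$ that are logically equivalent to
a sentence in $\EP^k[\sigma]$.

A \emph{compilation} from one class of sentences to another is a map $c$
such that $c(\phi)$ is always equivalent to $\phi$. It need not be
computable. Its size is \emph{bounded by} a function $s$ if
$\|c(\phi)\|\le s(\|\phi\|)$ for all $\phi$.

\begin{prop}\label{prop:equiv}
Logical equivalence of existential sentences is decidable.
\end{prop}

\begin{proof}
In any model of an existential sentence $\phi$, some at most $\|\phi\|$
elements induce a model of $\phi$. A false existential sentence stays false
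in induced substructures. So to test whether $\phi$ entails $\psi$, it
suffices to inspect the structures with at most $\|\phi\|$ elements over
the symbols that occur in the two sentences.
\end{proof}

\subsection{Pebble games}

A \emph{position} of the $k$-pebble game from $\rela$ to $\relb$ is an
injective map $g\colon X\to B$, where $X\subseteq A$ and $|X|\le k$, that
preserves every fact of $\rela$ with all entries in $X$. In one round,
Spoiler chooses $Y\subseteq X$ with $|Y|<k$ and an element
$a\in A\setminus Y$. Duplicator must extend $g|_Y$ to a position with domain
$Y\cup\{a\}$. A position is \emph{$d$-winning} if she can survive $d$ rounds
from it. We write $\rela\to^d_k\relb$ if the empty map is a $d$-winning
position, and $\rela\to_k\relb$ if this holds for all $d$.

By induction on formulas, $d$-winning positions preserve $k$-variable
$\EP$-formulas of quantifier rank at most $d$. This gives the following
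standard fact.

\begin{prop}[see \cite{KV}]\label{prop:game}
If $\rela\to_k\relb$, then every sentence of $\EP^k$ that is true in $\rela$
is true in $\relb$.
\end{prop}

\section{Upper bounds}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and a signature $\sigma$, and suppose that $k\le2$ or that
$\sigma$ is monadic. There is a computable map
$c\colon\EP[\sigma]\to\EP^k[\sigma]$ with
$\|c(\phi)\|\le2^{\|\phi\|^{O(1)}}$ such that $c(\phi)$ is equivalent to
$\phi$ whenever $\phi\in\exEP^k[\sigma]$.
\end{theorem}

We first describe a family of candidate rewritings, and then show that an
early member of the family is correct.

\subsection{Canonical rewritings}

Let $\phi\in\EP[\sigma]$ have size $n$, and write it in prenex form with at
least one and at most $n$ variables. A partition of the variables and a set
of relational atoms of $\phi$ together define a structure: its elements are
the classes of the partition, and its facts are given by the chosen atoms.
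Let $\mathcal M(\phi)$ consist of those structures of this form that satisfy
$\phi$. There are at most $2^nn^n$ of them, each with at most $n$ elements
and at most $n$ facts.

Every model of $\phi$ receives an injective homomorphism from a member of
$\mathcal M(\phi)$. To obtain this member, take a satisfying assignment,
partition the variables by their values, and choose the atoms that are true.

For $\rela\in\mathcal M(\phi)$ and $X\subseteq A$ with $|X|\le k$, we define
formulas in the variables $x_a$, $a\in X$. Let $\theta^0_{\rela,X}$ state
that these variables are distinct and satisfy all facts of $\rela$ with
entries in $X$. Put
\[
\theta^{d+1}_{\rela,X}=\theta^0_{\rela,X}\wedge
\bigwedge_{Y\subseteq X,\ |Y|<k}\ \bigwedge_{a\in A\setminus Y}
\exists x_a\,\theta^d_{\rela,Y\cup\{a\}},
\qquad
c_d(\phi)=\bigvee_{\rela\in\mathcal M(\phi)}\theta^d_{\rela,\emptyset}.
\]
The formula $\theta^d_{\rela,X}$ defines the $d$-winning positions with
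domain $X$. Hence $\relb\models c_d(\phi)$ if and only if
$\rela\to_k^d\relb$ for some $\rela\in\mathcal M(\phi)$. In particular,
$\phi$ entails $c_d(\phi)$. The sentence $c_d(\phi)$ has width at most $k$
and, for fixed $k$, size at most $2^nn^n\,O(n)^{d+1}$.

\subsection{One variable, or a monadic signature}

\begin{lemma}\label{lem:monadic}
Suppose that $k=1$ or that $\sigma$ is monadic. If $|A|\le n$ and
$\rela\to_k^d\relb$ for $d=(kn^2+1)^k$, then $\rela\to_k\relb$.
\end{lemma}

\begin{proof}
Let $L(a)$ be the set of all $b$ such that $a\mapsto b$ is a position. Under
our assumptions, the positions are exactly the injective maps $g$ on at most
$k$ elements that satisfy $g(a)\in L(a)$ throughout.

Start with $Z=\emptyset$. While some $a$ satisfies $0<|L(a)\setminus Z|<k$,
add $L(a)$ to $Z$. Each $a$ is used at most once, so in the end $|Z|\le kn$.
Let $A_0=\{a\mid L(a)\subseteq Z\}$.

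Consider the game in which Spoiler may pick only elements of $A_0$. It has
at most $d$ positions. Its sets of $i$-winning positions decrease with $i$,
and each determines the next, so they are constant from $i=d$ on. Duplicator
therefore survives any number of rounds of this game. In the full game she
uses this strategy on $A_0$, where all her answers lie in $Z$. She answers
each $a\notin A_0$ by an unoccupied element of $L(a)\setminus Z$, a set with
at least $k$ elements.
\end{proof}

\subsection{The case of two variables}

\begin{lemma}\label{lem:two}
Let $\phi\in\exEP^2[\sigma]$ have size $n$, and let $\rela$ be a model of
$\phi$ with $|A|\le n$. If $\rela\to^d_2\relb$ for $d=n(n+1)+1$, then
$\relb\models\phi$.
\end{lemma}

\begin{proof}
Let $W^i_a$ be the set of all $b$ such that $a\mapsto b$ is an $i$-winning
position. These sets decrease with $i$ and are non-empty for $i<d$. By the
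rules of the game,
\begin{equation}\label{eq:move}
\text{if $b\in W^{i+1}_a$ and $a'\neq a$, then
$\{a\mapsto b,\ a'\mapsto b'\}$ is a position for some $b'\in W^i_{a'}$.}
\end{equation}
The sets $P_i=\{a\mid |W_a^i|=1\}$ increase with $i$ for $i<d$. So two
consecutive members of the list $P_0,P_n,\dots,P_{(n+1)n}$ are equal. Fix
$i$ with $i+n<d$ and $P_i=P_{i+n}$, and call this set $P$. For $a\in P$ we
have $W^i_a=W^{i+n}_a=\{b_a\}$ for some $b_a$. For $a\notin P$ we have
$|W_a^{i+n}|\ge2$.

We unravel $\rela$ outside $P$ to obtain a structure $\rela^*$. Its elements
are those of $P$, together with all non-empty finite sequences over
$A\setminus P$ in which consecutive entries differ. Let $\pi$ fix $P$ and
send each sequence to its last entry. Call two distinct elements
\emph{linked} if one of them is in $P$, or if one extends the other by a
single entry. Linked elements have different images under $\pi$. The facts
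of $\rela^*$ are those $R(\bar s)$ such that $R(\pi(\bar s))$ is a fact of
$\rela$ and the entries of $\bar s$ form a linked pair or a set of size at
most one.

We have $\rela\to_2\rela^*$, since each $s$ is linked to a preimage of every
$a\neq\pi(s)$. By Proposition~\ref{prop:game}, $\rela^*\models\phi$. So some
induced substructure $\relc$ of $\rela^*$ with at most $n$ elements
satisfies $\phi$. By the same proposition, it now suffices to show that
$\relc\to_2\relb$.

Call a map $h\colon C\to B$ \emph{good} if
$\{\pi(s)\mapsto h(s),\ \pi(s')\mapsto h(s')\}$ is a position of the game
from $\rela$ to $\relb$ whenever $s,s'\in C$ are equal or linked. Good maps
can be built as follows. Put $h(a)=b_a$ for $a\in C\cap P$. The links on
$C\setminus P$ form a forest. In each tree choose any vertex $s$ as the
root, give it any value in $W^{i+n}_{\pi(s)}$, and extend $h$ along the tree
using~\eqref{eq:move}. The trees have depth less than $n$, so
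$h(s)\in W^{i+1}_{\pi(s)}$ for all $s\in C$. The condition for a link
between $s$ and $a\in P$ then follows from~\eqref{eq:move}, because
$W^i_a=\{b_a\}$. In particular, for all $s\in C\setminus P$ and
$b\in W^{i+n}_{\pi(s)}$, some good map sends $s$ to $b$.

In the game from $\relc$ to $\relb$, Duplicator ensures that each pair
$s\mapsto b$ of the current position belongs to some good map. If Spoiler
keeps no pair, she answers according to any good map. Suppose that he keeps
$s\mapsto b$, which belongs to $h$, and picks $s'$. If $s$ and $s'$ are
linked, she answers $h(s')$. Otherwise $s'\notin P$, and no fact contains
both $s$ and $s'$. She then answers with an element of $W^{i+n}_{\pi(s')}$
other than $b$. In each case the result is a position of the required kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $c(\phi)=c_d(\phi)$, where $d$ is the polynomial in $n=\|\phi\|$ given
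by Lemma~\ref{lem:monadic} or Lemma~\ref{lem:two}. The size bound holds, and
$\phi$ entails $c(\phi)$. Let $\phi\in\exEP^k[\sigma]$ and
$\relb\models c(\phi)$. Then $\rela\to_k^d\relb$ for some
$\rela\in\mathcal M(\phi)$. We obtain $\relb\models\phi$ from
Lemma~\ref{lem:monadic} and Proposition~\ref{prop:game}, or from
Lemma~\ref{lem:two}.
\end{proof}

\section{Classification theorems}\label{sec:class}

We now state the dichotomy, first for the size of rewritings and then for
their existence. The proofs refer ahead to Theorems~\ref{thm:berger}
and~\ref{thm:lower}, and use the notation introduced with them.

\begin{theorem}\label{thm:size}
Let $k\ge1$ and let $\sigma$ be a signature.
\begin{itemize}
\item If $k\le2$ or $\sigma$ is monadic, then there is a compilation from
$\exEP^k[\sigma]$ to $\EP^k[\sigma]$ whose size is bounded by
$2^{n^{O(1)}}$.
\item Otherwise, for every $\ell\ge k$, no compilation from
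$\exEP^k[\sigma]$ to $\EFO^\ell[\sigma]\cup\PFO^\ell[\sigma]$ has its size
bounded by a computable function. This holds even if equivalence is required
only on finite structures.
\end{itemize}
\end{theorem}

\begin{proof}
The first item follows from Theorem~\ref{thm:upper}. For the second, suppose
that $s$ is a computable bound. Given a domino system $D$, compute the
sentence $\phi_D$ of Theorem~\ref{thm:lower} and the number
$N=s(\|\phi_D\|)$, and test whether $D$ has an $N$-tiling. If it has none,
then $D$ is not solvable. If it has one, then by part~(b) of that theorem,
$\phi_D$ has no equivalent of size at most $N$ in the target class. Hence
$\phi_D\notin\exEP^k[\sigma]$, and as $k\ge3$, part~(a) shows that $D$ is
solvable. We have decided solvability, contradicting
Theorem~\ref{thm:berger}.
\end{proof}

\begin{theorem}\label{thm:decide}
Let $k\ge1$ and let $\sigma$ be a signature.
\begin{itemize}
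\item If $k\le2$ or $\sigma$ is monadic, then it is decidable whether a
sentence of $\EP[\sigma]$ is in $\exEP^k[\sigma]$.
\item Otherwise this is undecidable. Indeed, for every $\ell\ge3$, no
algorithm accepts all sentences of $\exEP^3[\sigma]$ and rejects all
sentences of $\EP[\sigma]$ that have no equivalent on finite structures in
$\EFO^\ell[\sigma]\cup\PFO^\ell[\sigma]$.
\end{itemize}
\end{theorem}

\begin{proof}
For the first item, use Proposition~\ref{prop:equiv} to compare $\phi$ with
the sentence $c(\phi)$ of Theorem~\ref{thm:upper}. An algorithm as in the
second item would, by Theorem~\ref{thm:lower}, reject $\phi_D$ when $D$ is
solvable and accept it otherwise. This contradicts
Theorem~\ref{thm:berger}.
\end{proof}

Let $w(\phi)$ be the least $k\ge1$ with $\phi\in\exEP^k[\sigma]$. If
$\sigma$ is not monadic, then there is no function $s$, computable or not,
for which an algorithm can always return a number between $w(\phi)$ and
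$s(w(\phi))$. To see this, apply Theorem~\ref{thm:decide} with
$\ell=\max\{3,s(1),s(2),s(3)\}$.

\section{Lower bounds}\label{sec:lower}

A \emph{domino system} $D=(T,H_1,H_2)$ consists of a finite non-empty set
$T$ of tiles and two relations $H_1,H_2\subseteq T^2$. Let
$\Gamma_N=\{0,\dots,N\}^2$, $e_1=(1,0)$ and $e_2=(0,1)$. We write $|p|$ for
the sum of the coordinates of a point $p\in\Gamma_N$. An \emph{$N$-tiling}
is a map $f\colon\Gamma_N\to T$ such that $(f(p),f(p+e_\delta))\in H_\delta$
whenever $p,p+e_\delta\in\Gamma_N$. Call $D$ \emph{solvable} if it has an
$N$-tiling for every $N$. By K\"onig's lemma, this is the same as tiling the
plane.

\begin{theorem}[Berger \cite{Berger}]\label{thm:berger}
It is undecidable whether a domino system is solvable.
\end{theorem}

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:lower}
Let $\sigma$ contain a symbol of arity at least two, and let $\ell\ge3$.
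From a domino system $D$ one can compute a sentence $\phi_D\in\EP[\sigma]$
with the following properties.
\begin{enumerate}
\item[(a)] If $D$ is not solvable, then $\phi_D\in\exEP^3[\sigma]$.
\item[(b)] If $D$ has an $N$-tiling, then no sentence of
$\EFO^\ell[\sigma]\cup\PFO^\ell[\sigma]$ of quantifier rank at most $N$ is
equivalent to $\phi_D$ on finite structures.
\end{enumerate}
\end{theorem}

Fix $\ell$ and $D$. Until the final step of the proof, the signature
consists of one binary symbol $E$.

\subsection{The sentences}

We use three disjoint finite sets of \emph{sorts}.
\begin{itemize}
\item The \emph{registers} form the set $J=\{1,\dots,4\ell+1\}$.
\item The \emph{requests} form the set $Q$ of all triples $q=(j,\delta,I)$
with $j\in J$, $\delta\in\{1,2\}$, $I\subseteq J\setminus\{j\}$ and
$|I|=2\ell$. We call $j$ the \emph{source} of $q$, and
$\Lambda_q=I\times T$ its set of \emph{labels}.
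\item The \emph{keys} form the set $K=Q\times C$, where
$C=\prod_{q\in Q}\Lambda_q$. We write $c_q$ for the entry of $c\in C$ at
$q$.
\end{itemize}
Put $S=J\cup Q\cup K$ and $F=Q\times(J\cup K)$. The directed graph $(S,F)$
is the pattern mentioned in the introduction.

Informally, a register holds a grid point. A request $q=(j,\delta,I)$ asks
for the $\delta$-successor of the point in $j$ to be placed in some register
from $I$. The label $(i,t)$ answers that the successor is in $i$ and that
the point in $j$ has tile $t$. Keys serve two purposes. An element of sort
$q$ is identified by its neighbours of the sorts $(q,c)$. It also displays
the label $\lambda$ by having two neighbours of some sort $(q',c)$ with
$c_q=\lambda$.

Sorts are marked by cycles. Assign distinct numbers
$n_a\in\{|S|+1,\dots,2|S|\}$ to the sorts $a\in S$; none of these numbers
divides another. Let $\walk_1(x,y)=E(x,y)$ and
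$\walk_{m+1}(x,y)=\exists z(\walk_m(x,z)\wedge E(z,y))$. For $a\in S$ and
$(q,b)\in F$, put
\[
U_a(x)=\exists y\bigl(E(x,y)\wedge\walk_{n_a}(y,y)\bigr),\qquad
E_{q,b}(x,y)=U_q(x)\wedge E(x,y)\wedge U_b(y).
\]
In the following definitions, a parameter that occurs on the left-hand side
is fixed, and the other indices range over all their values.
\begin{align*}
\two_{q,b}(x)&=\exists y\exists z\bigl(E_{q,b}(x,y)\wedge E_{q,b}(x,z)
  \wedge y\neq z\bigr),\\
\lab_{q,\lambda}(x)&=\bigvee_{(q',c)\in K,\ c_q=\lambda}
  \two_{q,(q',c)}(x),\\
\share_{q,q'}(x,y)&=\bigwedge_{c\in C}\exists z\bigl(E_{q,(q',c)}(x,z)
  \wedge E_{q',(q',c)}(y,z)\bigr),\\
\tile_t(x)&=\bigvee_{q=(j,\delta,I)}\ \bigvee_{i\in I}\exists z
  \bigl(\lab_{q,(i,t)}(z)\wedge E_{q,j}(z,x)\bigr),\\
\step_\delta(x,y)&=\bigvee_{q=(j,\delta,I)}\ \bigvee_{(i,t)\in\Lambda_q}
  \exists z\bigl(\lab_{q,(i,t)}(z)\wedge E_{q,j}(z,x)\wedge
  E_{q,i}(z,y)\bigr),\\
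\step_{\delta\delta'}(x,y)&=\exists z\bigl(\step_\delta(x,z)\wedge
  \step_{\delta'}(z,y)\bigr).
\end{align*}
Four sentences describe defects. They say, respectively, that a request has
two source elements, that two different requests share all their keys, that
a square fails to close, and that two adjacent tiles do not match.
\begin{align*}
\chi_1&=\bigvee_{q=(j,\delta,I)}\exists x\,\two_{q,j}(x),\\
\chi_2&=\bigvee_{q\in Q}\exists x\exists y\bigl(x\neq y\wedge
  \share_{q,q}(x,y)\bigr),\\
\chi_3&=\bigvee_{j\in J}\exists x\exists y\bigl(x\neq y\wedge U_j(x)\wedge
  U_j(y)\wedge\exists z(\step_{12}(z,x)\wedge\step_{21}(z,y))\bigr),\\
\chi_4&=\bigvee_{\delta\in\{1,2\}}\ \bigvee_{(t,t')\in T^2\setminus H_\delta}
  \exists x\exists y\bigl(\tile_t(x)\wedge\step_\delta(x,y)\wedge
  \tile_{t'}(y)\bigr).
\end{align*}
Their disjunction $\chi$ is an $\EP$-sentence of width three. Finally, put
\[
\gamma=\exists(x_a)_{a\in S}\bigwedge_{(q,b)\in F}E_{q,b}(x_q,x_b),
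\qquad\qquad \phi_D=\chi\vee\gamma.
\]
When $\phi_D$ is expanded into a union of conjunctive queries, each disjunct
has at most five inequalities. As the expansion is computable, our negative
results also hold for inputs of this restricted form.

\subsection{Unsolvable domino systems}

We show that if $D$ is not solvable, then the disjunct $\gamma$ of $\phi_D$
can be replaced by a sentence of width three. For each register $j$, fix a
request $q_j$ with source $j$. For $q\in Q$ and $a\in S$, define
\begin{align*}
\sees_{q,a}(x,y)&=
\begin{cases}
E_{q,a}(x,y)&\text{if }a\in K,\\
\share_{q,a}(x,y)&\text{if }a\in Q,\\
\exists z\bigl(\share_{q,q_a}(x,z)\wedge E_{q_a,a}(z,y)\bigr)
  &\text{if }a\in J,
\end{cases}\\
\loc_q(x)&=\bigwedge_{(a,b)\in F}\exists y\exists z\bigl(\sees_{q,a}(x,y)
  \wedge\sees_{q,b}(x,z)\wedge E_{a,b}(y,z)\bigr).
\end{align*}
Thus $\loc_q(x)$ says that $x$ sees a copy of each edge of the pattern. The
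next sentence says that some such element has no label. It uses negation and
will not be part of the $\EP$-rewriting.
\[
\alpha=\bigvee_{q\in Q}\exists x\Bigl(\loc_q(x)\wedge
\bigwedge_{\lambda\in\Lambda_q}\neg\lab_{q,\lambda}(x)\Bigr).
\]

\begin{lemma}\label{lem:label}
The sentence $\alpha\wedge\neg\chi$ entails $\gamma$.
\end{lemma}

\begin{proof}
In a model of $\alpha\wedge\neg\chi$, let the request $q$ and the element
$w$ witness $\alpha$. We claim that for each $a\in S$, at most one element
$y$ satisfies $\sees_{q,a}(w,y)$.

If $a=(q',c)$ is a key, then two such elements would make $\lab_{q,c_q}(w)$
true. Next let $a$ be a request, and suppose that $\share_{q,a}(w,y)$ and
$\share_{q,a}(w,y')$ hold. For each $c\in C$, the two formulas have the same
witness $z$, by the claim for the key $(a,c)$. So $\share_{a,a}(y,y')$
holds, and $y=y'$ because $\chi_2$ is false. Finally, let $a$ be a register.
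The witness $z$ in $\sees_{q,a}(w,y)$ is unique by the claim for $q_a$, and
it determines $y$ because $\chi_1$ is false. This proves the claim.

Every sort occurs in a pair from $F$. So by $\loc_q(w)$, for each $a$ exactly
one element $x_a$ satisfies $\sees_{q,a}(w,x_a)$. The conjuncts of
$\loc_q(w)$ now say that these elements witness $\gamma$.
\end{proof}

For $j\in J$ and $d\ge0$, define $\EP$-formulas of width three by
$\eta^0_j(x)=U_j(x)$ and
\[
\eta^{d+1}_j(x)=\bigwedge_{q=(j,\delta,I)}\exists z\Bigl(\loc_q(z)\wedge
E_{q,j}(z,x)\wedge\bigwedge_{i\in I}\exists y\bigl(E_{q,i}(z,y)\wedge
\eta^d_i(y)\bigr)\Bigr).
\]
The outer conjunction ranges over all requests with source $j$. Note that
$\eta^d_j(x)$ always entails $U_j(x)$.

\begin{lemma}\label{lem:grid}
If $\neg\chi\wedge\neg\alpha\wedge\exists x\,\eta_1^{2N+1}(x)$ has a model,
then $D$ has an $N$-tiling.
\end{lemma}

\begin{proof}
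We work in such a model. Suppose that $\eta_j^{d+1}(x)$ holds, and let
$\delta\in\{1,2\}$. Consider the set
\[
J^d_\delta(x)=\{i\in J\mid\text{some $y$ satisfies }
\step_\delta(x,y)\wedge\eta^d_i(y)\}.
\]
Let $I\subseteq J\setminus\{j\}$ have size $2\ell$, and let $z$ witness the
conjunct of $\eta_j^{d+1}(x)$ for $q=(j,\delta,I)$. As $\alpha$ is false,
$\lab_{q,(i,t)}(z)$ holds for some $i\in I$ and $t\in T$. It follows that
$\tile_t(x)$ holds and that $i\in J^d_\delta(x)$. So $J^d_\delta(x)$ meets
every $2\ell$-element subset of the $4\ell$-element set $J\setminus\{j\}$,
and therefore
\begin{equation}\label{eq:majority}
|J^d_\delta(x)|\ge2\ell+1>|J|/2.
\end{equation}

By induction on $|p|$, we choose elements $x_p$ for $p\in\Gamma_N$. We
require that $\eta_j^{2N+1-|p|}(x_p)$ holds for some $j$, and that
$\step_\delta(x_{p-e_\delta},x_p)$ holds whenever $p-e_\delta\in\Gamma_N$.
The hypothesis provides $x_{(0,0)}$. If $p$ has exactly one predecessor in
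$\Gamma_N$, then~\eqref{eq:majority} provides $x_p$.

Suppose that $p$ has two predecessors, and let $d=2N+1-|p|$.
By~\eqref{eq:majority}, the sets $J^d_2(x_{p-e_2})$ and $J^d_1(x_{p-e_1})$
have a common register $i$. Let $y$ and $y'$ be the respective witnesses.
Both satisfy $U_i$, and with $z=x_{p-e_1-e_2}$ we have $\step_{12}(z,y)$ and
$\step_{21}(z,y')$. As $\chi_3$ is false, $y=y'$, and we take this element
as $x_p$.

Since $2N+1-|p|\ge1$ for all $p\in\Gamma_N$, the first paragraph gives for
each $p$ a tile $f(p)$ such that $\tile_{f(p)}(x_p)$ holds. As $\chi_4$ is
false, $f$ is an $N$-tiling.
\end{proof}

\begin{lemma}\label{lem:rewrite}
If $D$ has no $N$-tiling, then the sentences $\phi_D$,
$\chi\vee\exists x\,\eta_1^{2N+1}(x)$ and $\chi\vee\alpha$ are logically
equivalent.
\end{lemma}

\begin{proof}
Suppose that $(x_a)_{a\in S}$ witnesses $\gamma$. Then
$\sees_{q,a}(x_q,x_a)$ holds for all $q$ and $a$, so $\loc_q(x_q)$ holds for
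all $q$. By induction on $d$, $\eta^d_j(x_j)$ holds for all $j$ and $d$.
Thus the first sentence entails the second. The second entails the third by
Lemma~\ref{lem:grid}, and the third entails the first by
Lemma~\ref{lem:label}.
\end{proof}

\subsection{Domino systems with a large tiling}

Now let $f$ be an $N$-tiling of $D$. We construct a finite model and a
finite non-model of $\phi_D$, and show that sentences of small quantifier
rank transfer from the first to the second.

A \emph{sorted graph} is a directed graph $\relg$ with a map
$\pi\colon G\to S$ that sends every edge to a pair in $F$. Its
\emph{encoding} $\widehat{\relg}$ is the $\{E\}$-structure obtained as
follows. For each sort $a$, add a new directed cycle of length $n_a$ with a
distinguished vertex $o_a$. Add an edge from each $x\in G$ to $o_{\pi(x)}$.
Finally, add $\ell$ isolated vertices.

Every closed walk of $\widehat{\relg}$ lies within an added cycle. So $U_a$
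holds exactly at the vertices of sort $a$ and on the cycle for $a$.
Consequently, $E_{q,b}$ defines exactly the edges of $\relg$ from sort $q$
to sort $b$.

Let $\rela$ be the sorted graph $(S,F)$, with $\pi$ the identity. Then
$\widehat{\rela}\models\gamma$, and so $\widehat{\rela}\models\phi_D$.

We next define an infinite sorted graph $\relb$. Its vertices are the
following pairs, whose first component is the sort:
\[
(j,p)\in J\times\Gamma_N,\qquad(\kappa,m)\in K\times\Z,\qquad
(q,v)\in Q\times\Z^C.
\]
For each request $q=(j,\delta,I)$, let $K_q=K\setminus(\{q\}\times C)$, and
fix a surjection
\[
\rho_q\colon\Z\to\Gamma_N\times I\times\Z^{K_q}.
\]
One exists because the set on the right is countable. Consider a vertex
$w=(q,v)$, and let $\rho_q(\sum_{c\in C}v_c)=(p,i,u)$. We call $i$ the
\emph{target} of $w$ and put $\lambda(w)=(i,f(p))$. The out-neighbours of
$w$ are as follows.
\begin{enumerate}
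\item[(B1)] In the source sort $j$, the only one is $(j,p)$. In the target
sort $i$, the only one is $(i,p+e_\delta)$, and there is none if
$p+e_\delta\notin\Gamma_N$. In every other register sort, all vertices are
out-neighbours.
\item[(B2)] In a key sort $(q,c)$, the only one is $((q,c),v_c)$.
\item[(B3)] In a key sort $\kappa=(q',c)$ with $q'\neq q$, all vertices are
out-neighbours if $c_q=\lambda(w)$. Otherwise the only one is
$(\kappa,u_\kappa)$.
\end{enumerate}
There are no other edges.

\begin{lemma}\label{lem:nonmodel}
The sentence $\phi_D$ is false in $\widehat{\relb}$.
\end{lemma}

\begin{proof}
The sentence $\chi_1$ is false by (B1), and $\chi_2$ is false by (B2). By
(B2) and (B3), $\lab_{q,\lambda}(w)$ implies that $w$ is a vertex of sort
$q$ with $\lambda(w)=\lambda$. With (B1), this has two consequences. First,
$\tile_t(x)$ implies that $x$ has the form $(j,p)$ with $f(p)=t$. Second,
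$\step_\delta(x,y)$ implies that $x$ and $y$ have the forms $(j,p)$ and
$(i,p+e_\delta)$. So $\chi_3$ is false, as a register vertex is determined
by its sort and its point. And $\chi_4$ is false, as $f$ is a tiling.

Suppose that $(x_a)_{a\in S}$ witnesses $\gamma$, and write $x_j=(j,p_j)$
for $j\in J$. Choose $j$ with $|p_j|$ maximal, and any request
$q=(j,\delta,I)$. Let $i$ be the target of $x_q$. As $x_q$ has edges to
$x_j$ and $x_i$, (B1) gives $p_i=p_j+e_\delta$. This contradicts the choice
of $j$.
\end{proof}

A \emph{section} is a map $h\colon S\to B$ such that $h(a)$ has sort $a$ for
all $a$. Its \emph{height} is the largest $|p|$ such that $h(j)=(j,p)$ for
some register $j$. A request $q$ is \emph{complete} in $h$ if $h(q)$ has an
edge to $h(b)$ for every $b\in J\cup K$. By Lemma~\ref{lem:nonmodel}, no
section makes all requests complete. The next lemma shows that any one
request can be made complete while a few others are left undisturbed.

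\begin{lemma}\label{lem:repair}
For every section $h$ of height less than $N$, there is a finite set
$\mathcal N(h)$ of sections, each of height at most one more than that of
$h$, with the following property. Let $a\in S$, $X\subseteq S$ and
$Z\subseteq B\setminus h(S)$. Suppose that $|X|+|Z|<\ell$ and that every
request in $X$ is complete in $h$. Then some $h'\in\mathcal N(h)$ agrees
with $h$ on $X$, takes no value in $Z$, and makes every request in
$X\cup\{a\}$ complete.
\end{lemma}

\begin{proof}
If $a\in X$ or $a\notin Q$, take $h'=h$. Otherwise let $a=q=(j,\delta,I)$
and $h(j)=(j,p)$. We change $h$ at one register, at two keys, and at $q$.

\emph{The register.}
Choose $i\in I\setminus X$ such that $i$ is not the sort of a vertex in $Z$
and, for every request $q'\in X$, $i$ is neither the source of $q'$ nor the
target of $h(q')$. At most $2|X|+|Z|<2\ell$ registers are excluded, so this
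is possible.

\emph{The keys.}
Choose distinct $c,c'\in C$ such that $c_{q'}=c'_{q'}=\lambda(h(q'))$ for
every request $q'\in X$, and such that $(q,c),(q,c')\notin X$. As
$q\notin X$, at least $|\Lambda_q|\ge2\ell$ members of $C$ meet the first
condition. The second condition excludes fewer than $\ell$ of them, so this
too is possible.

\emph{The request.}
Let $u\in\Z^{K_q}$ list the integers that $h$ assigns to the keys in $K_q$.
Let $m$ be the first integer, in a fixed enumeration of $\Z$, with
$\rho_q(m)=(p,i,u)$. For $r\in\{1,\dots,\ell\}$ define $v^r\in\Z^C$ as
follows. Its entry at $c$ is $r$. Its entry at each $c''\notin\{c,c'\}$ is
the integer that $h$ assigns to $(q,c'')$. Its entry at $c'$ is chosen so
that all entries sum to $m$. Each vertex of $Z$ occurs among
\[
(q,v^r),\qquad((q,c),v^r_c),\qquad((q,c'),v^r_{c'})
\]
for at most one $r$. Choose $r$ such that none of these three vertices is in
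$Z$. Let $h'$ take these three values at their sorts, take the value
$(i,p+e_\delta)$ at $i$, and agree with $h$ elsewhere. The point
$p+e_\delta$ is in $\Gamma_N$ because $|p|<N$.

By construction, $h'$ satisfies the height bound, agrees with $h$ on $X$,
and avoids $Z$. The request $q$ is complete in $h'$ by (B1)--(B3), since
$i\neq j$ and the keys in $K_q$ are unchanged. Let $q'\in X$ be a request.
By (B1), (B3) and our choices, $h(q')$ has edges to \emph{all} vertices of
the sorts $i$, $(q,c)$ and $(q,c')$. So $q'$ remains complete.

Finally, $h'$ is determined by $h$ and the tuple $(q,i,c,c',r)$. Hence only
finitely many sections arise as $a$, $X$ and $Z$ vary, and we let
$\mathcal N(h)$ be the set of them.
\end{proof}

Let $\mathcal S_0$ consist of one section of height $0$. For $r<N$, put
\[
\mathcal S_{r+1}=\mathcal S_r\cup\bigcup_{h\in\mathcal S_r}\mathcal N(h).
\]
Each $\mathcal S_r$ is a finite set of sections of height at most $r$. Let
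$\relb_N$ be the finite subgraph of $\relb$ induced by the values of the
sections in $\mathcal S_N$. Its encoding $\widehat{\relb}_N$ is an induced
substructure of $\widehat{\relb}$, so $\phi_D$ is false in it.

From now on, extend every section by the identity on the added cycles. Let
$g$ be an injective partial map from $\widehat{\rela}$ to
$\widehat{\relb}_N$ that is defined on at most $\ell$ elements. Call $g$
\emph{$r$-safe} if there is a section $h\in\mathcal S_r$ such that
\begin{itemize}
\item $g$ agrees with $h$ on the non-isolated elements of its domain,
\item every request in the domain of $g$ is complete in $h$, and
\item $g$ sends isolated elements to vertices outside the image of $h$.
\end{itemize}
Call $g$ \emph{strict} if it sends isolated elements to isolated elements.
Both properties pass to restrictions, and the empty map is $0$-safe and
strict.

A safe map preserves edges. For the edges in $F$ this follows from
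completeness, and for the other edges it holds because sections respect
sorts. A strict safe map also preserves non-edges. Indeed, $\pi$, extended
by the identity on the cycles, sends edges of $\widehat{\relb}_N$ to edges
of $\widehat{\rela}$, and $\pi\circ h$ is the identity.

\begin{lemma}\label{lem:backforth}
Let $r<N$, and let $g$ be $r$-safe and defined on fewer than $\ell$
elements.
\begin{enumerate}
\item[(i)] Every element $a$ of $\widehat{\rela}$ is in the domain of an
$(r+1)$-safe extension of $g$. If $g$ is strict, the extension can be chosen
strict.
\item[(ii)] Every element $b$ of $\widehat{\relb}_N$ is in the image of an
$(r+1)$-safe extension of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ witness that $g$ is $r$-safe. As
$\mathcal S_r\subseteq\mathcal S_{r+1}$, we may assume that $a$ is not in
the domain of $g$ and that $b$ is not in its image. Each of the two
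structures has an isolated element not used by $g$.

(i) If $a$ is isolated, send it to an unused isolated element. If it lies on
a cycle, send it to itself. Otherwise $a\in S$. Let $X$ be the part of the
domain of $g$ that lies in $S$, and let $Z$ be the set of vertices of
$\relb$ that are images of isolated elements under $g$.
Lemma~\ref{lem:repair} gives $h'\in\mathcal S_{r+1}$. This section witnesses
that both $g$ and $g\cup\{a\mapsto h'(a)\}$ are $(r+1)$-safe.

(ii) If $b$ is isolated, send an unused isolated element to it. If $b$ lies
on a cycle, add the pair $b\mapsto b$. Otherwise let $a$ be the sort of $b$,
and obtain $h'$ from Lemma~\ref{lem:repair}, with $X$ and $Z$ as in~(i). If
$h'(a)=b$, add the pair $a\mapsto b$. If not, then $b$ is outside the image
of $h'$, and we send an unused isolated element to $b$. In both cases $h'$
is a witness.
\end{proof}

\begin{lemma}\label{lem:transfer}
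Every sentence of $\EFO^\ell\cup\PFO^\ell$ of quantifier rank at most $N$
that is true in $\widehat{\rela}$ is true in $\widehat{\relb}_N$.
\end{lemma}

\begin{proof}
Let $\theta(\bar x)$ be a formula with at most $\ell$ variables and
quantifier rank at most $N-r$. Let $g$ be $r$-safe and defined on $\bar a$.
Assume that $\theta\in\PFO$, or that $\theta\in\EFO$ and $g$ is strict. We
show by induction on $\theta$ that $\widehat{\rela}\models\theta(\bar a)$
implies $\widehat{\relb}_N\models\theta(g(\bar a))$.

Atoms, inequalities and negated atoms are covered by injectivity and the
preservation properties noted above. The cases of $\wedge$ and $\vee$ are
immediate. If $\theta$ begins with a quantifier, restrict $g$ to the values
of the free variables of $\theta$, of which there are fewer than $\ell$. For
$\exists$, apply Lemma~\ref{lem:backforth}(i) to a witness in
$\widehat{\rela}$. For $\forall$, apply Lemma~\ref{lem:backforth}(ii) to an
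arbitrary element of $\widehat{\relb}_N$. In both cases the induction
hypothesis applies to the extension.

The lemma is the case in which $r=0$ and $g$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\sigma=\{E\}$. Part~(a) follows from Lemma~\ref{lem:rewrite},
since $\chi\vee\exists x\,\eta_1^{2N+1}(x)$ is an $\EP$-sentence of width
three. Part~(b) follows from Lemma~\ref{lem:transfer}, since $\phi_D$ is
true in $\widehat{\rela}$ and false in $\widehat{\relb}_N$, and both
structures are finite.

In general, let $R\in\sigma$ have arity $m\ge2$, and replace $E(x,y)$ by
$R(x,y,\dots,y)$ everywhere. This preserves the equivalences of
Lemma~\ref{lem:rewrite}, so (a) holds. For~(b), regard an $\{E\}$-structure
as a $\sigma$-structure by interpreting $R$ as
$\{(x,y,\dots,y)\mid E(x,y)\}$ and all other symbols as empty. On such
structures, $R(x_1,\dots,x_m)$ can be replaced by
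$E(x_1,x_2)\wedge\bigwedge_{i>2}x_i=x_2$, and all other relational atoms by
$\bot$. After negations are pushed to the atoms, the fragment and the
quantifier rank are unchanged, and no variable has been added. So (b)
reduces to the case $\sigma=\{E\}$.
\end{proof}

\section{Compilability to other formats}\label{sec:formats}

Our lower bound concerns quantifier rank, so it is unaffected by sharing of
subformulas. One might still hope to avoid deep nesting by recursion. By an
\emph{$\ell$-variable Datalog program} we mean a Datalog program with a
nullary goal predicate and at most $\ell$ variables per rule. Rule bodies
may contain equalities, inequalities and negated input atoms. The size of a
program is its number of symbols.

\begin{theorem}\label{thm:datalog}
Let $\sigma$ contain a symbol of arity at least two, and let $\ell\ge3$.
There is no computable function $s$ such that every
$\phi\in\exEP^3[\sigma]$ is equivalent on finite structures to an
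$\ell$-variable Datalog program of size at most $s(\|\phi\|)$.
\end{theorem}

\begin{proof}
Suppose that $s$ is such a function. Given $D$, compute $m=s(\|\phi_D\|)$
and the number $n$ of elements of $\widehat{\rela}$, a structure that
depends only on $D$ and $\ell$. Put $N=\ell mn^m$. We show that if $D$ has
an $N$-tiling, then no $\ell$-variable program $\Pi$ of size at most $m$ is
equivalent to $\phi_D$ on finite structures. This decides solvability as in
the proof of Theorem~\ref{thm:size}, which is a contradiction.

Regard $\widehat{\rela}$ and $\widehat{\relb}_N$ as $\sigma$-structures, as
above. Strict safe maps preserve all input atoms and their negations.
Suppose that $\Pi$ derives a fact $P(\bar a)$ on $\widehat{\rela}$ within
$d$ stages. We claim that $\Pi$ derives $P(g(\bar a))$ on
$\widehat{\relb}_N$ whenever $g$ is strict, $r$-safe and defined on
$\bar a$, and $r+\ell d\le N$.

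To prove this by induction on $d$, consider the rule instance that derives
$P(\bar a)$. Restrict $g$ to $\bar a$, and extend it to all elements of the
rule instance by at most $\ell$ applications of
Lemma~\ref{lem:backforth}(i). The extension is strict and
$(r+\ell)$-safe. It preserves the equalities, inequalities and input
literals of the body, and the induction hypothesis applies to the derived
atoms of the body. This proves the claim.

There are at most $mn^m$ facts that $\Pi$ can derive on $\widehat{\rela}$.
So if it derives the goal there, it does so within $mn^m$ stages, and by the
claim it also derives the goal on $\widehat{\relb}_N$. But $\phi_D$ is true
in the first structure and false in the second.
\end{proof}

We have treated negated atoms and universal quantifiers separately. For the
sentences $\phi_D$ this restriction is necessary.

\begin{prop}
If $D$ is not solvable, then $\phi_D$ is equivalent to a first-order
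sentence with three variables whose size is polynomial in $\|\phi_D\|$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:rewrite}, $\phi_D$ is equivalent to $\chi\vee\alpha$,
which has width three. The size of $\alpha$ is polynomial in $|S|$, and both
$|S|$ and $\|\chi\|$ are at most $\|\phi_D\|$.
\end{proof}

So for unsolvable $D$, the property defined by $\phi_D$ has a short
definition in $\EP$, a short definition with three variables, and some
definition that meets both restrictions. Yet the size of the shortest
definition meeting both has no computable bound. We leave open whether, for
$\ell\ge k\ge3$, all of $\exEP^k[\{E\}]$ can be compiled to full
$\ell$-variable first-order logic within a computable size bound.

\end{document}
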